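# Query Selection for Collaborative Filtering with Missing Ratings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to find the expert whose tastes are closest to a user's by asking the user few questions, when each expert may have rated an arbitrary subset of the items. Dasgupta, Lee and Long solved a version of this problem for complete ratings and metric losses, and asked about missing values and other losses. For any fixed rating scale, we give an algorithm that never errs, runs in expected polynomial time, and asks $O(\mathrm{opt}\cdot\log^4(|F|\,\mathrm{opt}))$ queries in expectation. Here $F$ is the set of experts, and $\mathrm{opt}$ is the optimal worst-case number of queries for finding the closest one, with ties broken in a fixed order. This holds for metric losses with any pattern of missing ratings and any promised distance $\eta$ to the closest expert. It holds for arbitrary losses when no distance is promised. If ties may be broken freely, we show that an $|F|^{1-\epsilon}$-approximation would imply $NP\subseteq P/poly$. The same method evaluates any DNF formula with $N$ terms using $O(\log^2N)$ times the optimal number of queries, given a bound on that number. It also shows that, up to this factor, quantum speedups for DNF formulas are at most quadratic, and randomization gives no speedup for monotone DNF formulas.

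**Keywords:** collaborative filtering, missing values, membership queries, decision trees, approximation algorithms, query complexity

## 1. Introduction

A recommender system knows nothing about a new user until it asks. One way to begin is to keep a set $F$ of $N$ earlier users, called *experts*, and to have the newcomer rate items until the most similar expert has been identified. Dasgupta, Lee and Long (2003) treated the choice of questions as an approximation problem: given $F$, an efficient algorithm should ask not many more questions than the best strategy for $F$ asks in the worst case. They assumed that every expert has rated every item, and that the loss used to compare ratings is a metric. They asked whether these assumptions can be removed. This paper addresses that question.

When ratings are complete and binary and some expert matches the user exactly, the problem is learning with membership queries (Angluin, 1988). Asking the most evenly divided question is then within a logarithmic factor of optimal (Arkin et al., 1998), and a logarithmic factor is necessary under a standard complexity assumption (Dasgupta et al., 2003). Similar guarantees hold when the possible users are listed explicitly, or when progress can be measured by a submodular function of small range (Guillory and Bilmes, 2010; Golovin and Krause, 2011; Cicalese et al., 2013). Price and Zhou (2023) obtain one for complete experts and noisy users, at the cost of a constant factor in the error.

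Missing ratings take us outside these results. An expert with $j$ missing ratings matches $2^j$ users, and different experts may match the same user. Jia et al. (2023) model missing entries as independent coin flips and minimize expected cost. Except for very sparse tables, their ratio grows linearly with the number of missing entries per row or per column. We allow any pattern of missing entries, and the user is chosen by an adversary.

The main idea is clearest in an idealized problem. There are two ratings, and we must decide whether some expert agrees with the user on everything that expert has rated. This is the problem of evaluating a DNF formula with $N$ terms. Earlier algorithms for it, which concern expected cost, either need a short CNF for the same function (Deshpande et al., 2013), or treat monotone formulas with a ratio at least linear in the number or width of the terms (Allen et al., 2013). Given any upper bound $k$ on the optimal number of queries, our algorithm asks $O(k\log^2N)$.

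The analysis also applies against quantum algorithms. Writing $D$, $R$ and $Q$ for deterministic, randomized and quantum query complexity, we prove

$$R=O(Q^2\log^2N)\ \text{ for every DNF},\qquad D=O(\min\{R,Q^2\}\log^2N)\ \text{ for every monotone DNF}.$$

The general bounds are $D=O(Q^4)$ for total functions (Aaronson et al., 2021) and $D=O(R^2)$ for monotone functions (Nisan, 1991). Some dependence on $N$ is necessary in both of ours. Total functions can have superquadratic quantum speedups (Ben-David, 2015), nearly quartic ones according to a recent preprint (OpenAI, 2026), and monotone functions can have polynomial randomized speedups (Saks and Wigderson, 1986). For identifying one of $N$ complete experts, a quadratic relation was known (see Arunachalam et al., 2021).

When an expert must be named, the treatment of ties matters. We show that finding *any* expert that agrees with the user cannot be approximated within $N^{1-\epsilon}$ unless $NP\subseteq P/poly$. In the general case we therefore ask for the closest expert, with ties broken in a fixed order, and we hold the optimal strategy to the same requirement. This differs from (Dasgupta et al., 2003), where any expert within the promised distance is acceptable.

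In the general case, ratings come from a finite set $Y$ and losses are integers between $0$ and $B$. Suppose the loss is a metric, missing ratings cost nothing, and some expert is promised to be within distance $\eta$ of the user. Our algorithm always finds the closest expert, after an expected

$$O\big(|Y|\,k\log^4(NBk)\big)$$

queries, where $k=\min\{\mathrm{opt}+\eta+1,\ B(\mathrm{opt}+1)\}$. It does not need to know $\mathrm{opt}$. Without a promise, the same bound holds with $k=B(\mathrm{opt}+1)$ for arbitrary losses, such as the squared loss, asymmetric losses, or a penalty for each missing rating. Special cases include finding the first applicable rule in a list of conjunctive rules, and exact nearest neighbor search with coordinate queries. To our knowledge, no polylogarithmic approximation was known for either.

The classical analysis uses an adversary that always gives the least informative answer. With missing ratings, that adversary may agree with some expert and be caught quickly. Ours deviates at random, with probability inversely proportional to the progress that a deviation gives away. If this noise ruled out every expert, the optimal strategy would be slow. Hence some expert is nearly immune to the noise, and we ask about that expert's items with the same probabilities. If the real user contradicts the expert, the discovery either eliminates many experts or uses up part of a short certificate.

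We borrow several tools: fractional certificates (Aaronson, 2008), the quantum adversary method (Ambainis, 2002), the truncation used in knapsack cover inequalities (Carr et al., 2000), loss quotas (Dasgupta et al., 2003), and products of progress measures (Guillory and Bilmes, 2011).

## 2. Membership Queries with Missing Ratings

Let $X$ be a finite set of items. In this section an expert is a function $f:X\to\{0,1,*\}$, where $*$ marks a missing rating, and the target is a function $g:X\to\{0,1\}$. The answer $y$ at $x$ *contradicts* $f$ if $f(x)=1-y$. Let $\varphi(g)=1$ if some expert is not contradicted anywhere by $g$, and $\varphi(g)=0$ otherwise. Every DNF with $N$ terms has this form. We assume that $\varphi$ is not constant.

Let $D$, $R$ and $Q$ be the query complexities of $\varphi$, the last two with error $1/3$. Put

$$\kappa=\min\{6R,\ 2500Q^2\}\le 6D .$$

We write $H(n)=1+1/2+\dots+1/n$, with $H(0)=0$.

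### 2.1. Analysis

The algorithm is given a number $k\ge\kappa$. It maintains the set $C$ of experts not yet contradicted. It outputs $0$ if $C$ becomes empty, and $1$ if all the ratings of some expert are confirmed.

For an unasked item $x$, let $\nu(x,y)$ be the fraction of $C$ that the answer $y$ would contradict, and let

$$p(x,y)=\frac1{2(1+3k\nu(x,y))}.$$

If some $x$ has $\nu(x,y)>1/(3k)$ for both $y$, the algorithm asks $x$. Otherwise, define the *length* of $f\in C$ as the sum of $p(x,1-f(x))$ over the unasked items that $f$ rates. The algorithm takes a shortest $f$ and asks one of those items, with probability proportional to $p(x,1-f(x))$. If it has not stopped after $\lceil 6k(3H(N)+1)\ln(6N)\rceil$ queries, it outputs $1$.

Everything we need to know about optimal algorithms is in one lemma.

**LEMMA 1.** *Let $g$ be drawn from a product distribution with $\Pr[\varphi(g)=1]\le1/6$, and let $f$ be drawn independently from any distribution on $F$. Then there is an $x$ with $\Pr[g(x)\text{ contradicts }f]\ge1/\kappa$.*

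**Proof:** Let $\epsilon$ be the largest of these probabilities. Let $g'$ be $g$ overwritten with the ratings of $f$, so that $\varphi(g')=1$.

An optimal randomized algorithm accepts $g$ with probability at most $1/2$, and $g'$ with probability at least $2/3$. The two runs coincide unless the run on $g$ sees a contradiction to $f$. Each new query sees one with probability at most $\epsilon$, since its answer and $f$ are independent of the earlier answers. Hence $R\epsilon\ge1/6$.

Now take an optimal quantum algorithm. Let $\psi_g$ be its state on $g$ just before some query, and let $\alpha_x(g)$ be the norm of the component of $\psi_g$ that queries $x$. The query changes $\mathbf E\langle\psi_g,\psi_{g'}\rangle$ by at most

$$2\sum_{x,y}\mathbf E\big[\mathbf 1_{g(x)=y}\,\mathbf 1_{f(x)=1-y}\,\alpha_x(g)\,\alpha_x(g')\big].$$

Here $f$ is independent of $g$, and, given an $f$ that rates $x$, $g'$ is independent of $g(x)$. By Cauchy–Schwarz, the term for $(x,y)$ is at most

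$$\sqrt{\Pr[f(x)=1-y]\;\mathbf E[\mathbf 1_{g(x)=y}\alpha_x(g)^2]}\;\sqrt{\Pr[g(x)=y]\;\mathbf E[\mathbf 1_{f(x)=1-y}\alpha_x(g')^2]}.$$

The product of the two probabilities is at most $\epsilon$, and each of the two expectations sums over $(x,y)$ to at most $1$. So the change is at most $2\sqrt\epsilon$.

The inner product starts at $1$. It ends with modulus at most $2\sqrt2/3$ whenever $\varphi(g)=0$, so its mean ends with modulus at most $\frac16+\frac56\cdot\frac{2\sqrt2}3<\frac{24}{25}$. Thus $2Q\sqrt\epsilon\ge1/25$. □

**THEOREM 2.** *Given $F$ and any $k\ge\kappa$, the algorithm runs in polynomial time and asks $O(k\log^2(2N))$ queries. It is always correct if $\varphi(g)=1$, and correct with probability at least $2/3$ otherwise. In particular, $R=O(Q^2\log^2(2N))$.*

**Proof:** We first show that the chosen expert always has length at most $\ln(6N)$. When an expert is chosen, each unasked $x$ has an answer $y_x$ with $\nu(x,y_x)\le1/(3k)$. Build a random target that keeps the answers received so far. Independently at each unasked $x$, it takes each value $y$ with probability $p(x,y)$, and puts the remaining probability on $y_x$.

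At any item, this target contradicts a uniform member of $C$ with probability at most $\frac1{3k}+\frac2{6k}<\frac1\kappa$. By Lemma 1, it has $\varphi=1$ with probability above $1/6$. So some $f\in C$ escapes contradiction with probability above $1/(6N)$. That probability is at most $e^{-\mathrm{length}(f)}$, which proves the claim.

If $\varphi(g)=1$ then $C$ never becomes empty, so suppose $\varphi(g)=0$. Apply Lemma 1 to the point mass at $g$. By the minimax theorem, there are weights $z_x\in[0,1]$ with total at most $k$ such that, for every $f$, the items at which $g$ contradicts $f$ have weight at least $1$. Consider

$$\Phi=3kH(|C|)+\sum_{x\text{ unasked}}z_x .$$

Receiving $y$ at $x$ lowers $\Phi$ by at least $3k\nu(x,y)+z_x$. For a query of the first kind, this exceeds $1$. It is also always at least $z_x/(2p(x,y))$. For a query of the second kind, all the items at which $g$ contradicts the chosen expert are unasked. Summing over them, the expected decrease is at least $1/(2\ln(6N))$.

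Initially $\Phi\le k(3H(N)+1)$. So without the cutoff, $C$ would become empty after at most $2k(3H(N)+1)\ln(6N)$ queries in expectation. Markov's inequality completes the proof. □

If the experts record only what they like, then $\varphi$ is monotone, and neither randomness nor $k$ is needed.

**THEOREM 3.** *If every expert takes values in $\{1,*\}$, a deterministic polynomial-time algorithm, given only $F$, finds an expert that agrees with $g$ or shows that there is none, using at most $2\kappa\ln(6N)(H(N)+1)$ queries.*

**Proof:** Write $\nu_x=\nu(x,0)$. Repeat the first step of the previous proof, giving each unasked $x$ the value $0$ with probability $\min\{1,1/(2\kappa\nu_x)\}$. It shows that some $f\in C$ has $\sum1/\nu_x\le L=2\kappa\ln(6N)$, where the sum is over the unasked items that $f$ rates.

The algorithm picks the $f\in C$ with the smallest sum, asks these items in increasing order of $\nu_x$ until it receives a $0$, and repeats. If the $0$ comes at the $j$th item $x$, then $j/\nu_x\le L$. So the batch costs at most $L\nu_x$ queries and lowers $H(|C|)$ by at least $\nu_x$. A batch without a $0$ costs at most $L$ and confirms $f$. □

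### 2.2. Hardness of approximation

Suppose that some expert is promised to agree with the target. Let $\mathrm{any}(F)$ be the optimal worst-case number of queries for outputting such an expert, when any of them will do. The next proof adapts the way that advice is obtained from selection and compression algorithms (Ko, 1983; Drucker, 2015).

**THEOREM 4.** *Let $\epsilon>0$. Unless $NP\subseteq P/poly$, no randomized polynomial-time algorithm outputs an agreeing expert with probability $2/3$ within $N^{1-\epsilon}\,\mathrm{any}(F)$ queries.*

**Proof:** Suppose there is such an algorithm. Take $M=n^d$ formulas in 3-CNF on disjoint sets of variables, each with at most $n$ variables and $n$ clauses. The variables are the items. Each clause gives one expert, namely the partial assignment that falsifies it. If one of the formulas is unsatisfiable, then every target satisfies the promise and $\mathrm{any}(F)\le n$. Choose the constant $d$ so that $(Mn)^{1-\epsilon}n\le M/10-1$ for large $n$.

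Fix a distribution $\mathcal P$ on satisfiable formulas, each supplied with a satisfying assignment. To test a formula $\psi$, put it in a uniformly random position $j$, and fill the other positions with independent samples from $\mathcal P$. Run the algorithm for at most $M/10-1$ queries and within its time bound, answering from the satisfying assignments. Declare $\psi$ unsatisfiable if the algorithm asks an item, or outputs an expert, from position $j$.

If $\psi$ is unsatisfiable, all agreeing experts come from position $j$, so the test is correct with probability at least $2/3$. If $\psi$ is drawn from $\mathcal P$, imagine answering in position $j$ from its satisfying assignment as well. The run is then independent of $j$ and touches at most $M/10$ positions, so the test errs with probability at most $1/10$.

Given any distribution on formulas, let $\mathcal P$ be its satisfiable part (any $\mathcal P$ will do if that is empty). Fixing the samples and the coins gives a polynomial-size circuit with error at most $1/3$ on that distribution. By the minimax theorem, some distribution on such circuits has error at most $1/3$ on every formula. A majority of polynomially many of them decides 3-SAT. □

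## 3. The General Case

Let $F=\{1,\dots,N\}$ with $N\ge2$, and let $m=|Y|\ge2$. A *response* $e=(x,y)$ records the rating $y$ for the item $x$. An *assignment* is a set of responses with distinct items, and a *target* is an assignment that covers $X$. For any function $u$ on responses, we write $u(S)=\sum_{e\in S}u(e)$.

Each expert $f$ has a loss table $\ell_f:X\times Y\to\{0,\dots,B\}$, where $B\ge1$. A response is *harmless* to $f$ if $\ell_f(e)=0$. We say that $f$ *beats* $h$ on the target $g$ if $(\ell_f(g),f)<(\ell_h(g),h)$. Here and below, pairs of numbers are compared lexicographically. The *winner* of $g$ beats all other experts, and $g$ is *legal* if its winner has loss at most $\eta$. Let $\mathrm{opt}=\mathrm{opt}(F,\eta)$ be the least depth of a decision tree that outputs the winner of every legal target.

We treat two settings together.

**(M) Metric loss with missing ratings.** Each expert is a function $X\to Y\cup\{*\}$, and $\ell_f(x,y)=\ell(f(x),y)$, where $\ell$ is an integer-valued metric on $Y$ and $\ell(*,y)=0$. The integer $\eta$ lies between $0$ and $B|X|$. Put $k_0=\mathrm{opt}+\eta+1$. Let $f\setminus h$ be the set of items $x$ that $f$ rates and at which $h(x)\ne f(x)$. If $f$ rates $x$, then for all $h$ and $y$,

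$$\ell_h(x,y)-\ell_f(x,y)\ \le\ \ell_h(x,f(x))\ \le\ \ell_h(x,y)+\ell_f(x,y).\tag{1}$$

**(A) Arbitrary losses.** The tables are arbitrary and $\eta=\infty$. Put $k_0=6B\,\mathrm{opt}+1$.

Two experts *differ* at $x$ if $\ell_f(x,\cdot)-\ell_h(x,\cdot)$ is not constant. In (M), this means $f(x)\ne h(x)$. The number $\Delta(f,h)$ of such items satisfies the triangle inequality.

We often measure losses against a *reference* expert $c$, using

$$\rho_f(x,y)=\ell_f(x,y)-\ell_c(x,y)-\min_{y'}\big(\ell_f(x,y')-\ell_c(x,y')\big).$$

This table takes values in $\{0,\dots,2B\}$, has a zero at every item, and vanishes where $f$ and $c$ do not differ. Let $\sigma_f(S)$ be the minimum of $\ell_f(g)-\ell_c(g)$ over targets $g\supseteq S$. Then $\sigma_f(S)=\sigma_f(\emptyset)+\rho_f(S)$.

### 3.1. Algorithm

The algorithm makes attempts with a parameter $k$. This starts at $\eta+1$ in (M) and at $1$ in (A), and doubles after each failure. An attempt runs a procedure SEARCH, which proposes a winner, and then a procedure CHECK, which tries to certify it. Put

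$$K=480k,\qquad \lambda=\lceil\ln(200NBk)\rceil,\qquad \Gamma=36mK\lambda^2 .$$

Within either procedure, $T$ is the set of responses it has received so far. The other items, and the responses to them, are *open*. The *slack* of $f$ is $s_f=\eta+1-\ell_f(T)$.

When a reference $c$ is in use in (M), the open items that $c$ rates are *frozen*. In all other situations no item is frozen. Let $T^+$ be $T$ together with $(x,c(x))$ for every frozen $x$. Let $r_h$ be the table $\rho_h$, set to zero on the frozen items.

**Rounds.** Both procedures work in rounds. Each round has a progress measure $\nu$, which maps open responses to $[0,2]$. Put

$$p(e)=\frac1{m(1+K\nu(e))}.$$

An open item $x$ is *informative* if $\nu(x,y)>1/K$ for every $y$. The *cost* of a function $q$ from open responses to $[0,1]$ is $\sum_ep(e)q(e)$. We call $q$ a *plan* if its cost is at most $3\lambda$.

A round asks an informative item if there is one. Otherwise it chooses a plan $q$ and *executes* it: it selects each $e$ with probability $p(e)q(e)/(3\lambda)$, or nothing with the remaining probability, and asks the item of $e$.

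**Witnesses.** A plan is meant to detect the responses that would let an expert $f$ beat a *pivot* $h$. We describe these by two families of assignments $W$ of open responses:

$$\mathcal R(f,h,\theta)=\{W:\ (\sigma_h(T^+)+r_h(W),\,h)>(\theta,f)\},$$

$$\mathcal D(f,h)=\{W:\ \ell_h(T\cup W)>\ell_f(T\cup W)\ \text{ and }\ \ell_h(W^f)>\eta\}.$$

The second is used only in (M). In it, $W^f$ is the target that extends $T$, takes the value $f(x)$ at every open item rated by $f$, agrees with $W$ at the other items of $W$, and is harmless to $h$ elsewhere.

The *value* of $q$ against a family is the largest $v\le1$ such that $q(W)\ge v$ for all $W$ in the family.

**SEARCH.** The candidates are initially all of $F$ in (M). In (A), they are the experts $f$ with $\Delta(f,c_0)\le k$, where $c_0$ is the winner of an arbitrary fixed target. A candidate is dropped as soon as its slack is not positive. While at least two candidates remain, the procedure runs an *epoch*, set up as follows.

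- Suppose some expert $c$ has $\Delta(f,c)\le2k$ for more than half of the candidates $f$. Let $A$ consist of these candidates, let $M=|A|$, and use $c$ as the reference. Ask every open item at which more than $M/8$ members of $A$ differ from $c$. There are at most $16k$ such items. Then give each $f\in A$ the *guesses* $\theta=\sigma_f(T),\dots,\sigma_f(T)+4Bk$ for the value of $\sigma_f(g)$.
- Otherwise, let $A$ consist of all candidates, let $M=|A|$, and use no reference. By convention $\rho_f=\sigma_f=0$, and each $f$ has the single guess $0$.

In both cases $M\ge2$. Every guess starts with no *credit*. It is deleted when it falls below $\sigma_f(T)$ or its credit reaches $\Gamma$. A member of $A$ with no guesses left is dropped. The epoch ends when at least $M/8$ members of $A$ have been dropped.

Let $n_f$ be the number of guesses that $f$ has left, and let $\theta_f=\sigma_f(T)+\lfloor n_f/3\rfloor$. The rounds of the epoch use

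$$\nu(e)=\frac1M\sum_{f}\Big(\min\{1,\ell_f(e)/s_f\}+\min\{1,\rho_f(e)/n_f\}\Big),$$

where $f$ ranges over the remaining members of $A$. In (A) the first term is zero.

For a pivot $h\in F$, a plan $q$, and a remaining member $f\ne h$, define $v_f$ as follows.

- If there is a reference and $\Delta(h,c)\le4k$, then $v_f$ is the value of $q$ against $\mathcal R(f,h,\theta_f)$.
- Otherwise, if we are in (M) and $|f\setminus h|>k$, then $v_f$ is its value against $\mathcal D(f,h)$.
- Otherwise $v_f=0$.

A round with no informative item finds $h$ and $q$ with $\sum_fv_f\ge M/12$. It executes $q$, and adds $v_f$ to the credit of every guess $\theta\ge\theta_f$ of each $f$. If there are no such $h$ and $q$, or if no candidate is left, the attempt fails. Otherwise SEARCH proposes the last candidate.

**CHECK.** The proposed expert $c$ is the reference. For $f\ne c$, let $d_f(T)=\max\{0,\mathbf 1_{f<c}-\sigma_f(T)\}$. This is zero exactly when $c$ beats $f$ on every target extending $T$. If $d_f(\emptyset)>2Bk$, replace $d_f$ by the constant $1$. Let

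$$w(T)=\sum_{f\ne c}d_f(T)\cdot\max\{0,\eta+1-\ell_f(T)\},$$

with the second factor omitted in (A). The rounds use $\nu(e)=1-w(T\cup\{e\})/w(T)$. In (M), we add $1/k$ to this if $e$ is not harmless to $c$.

A round with no informative item executes a plan of value $1$ against $\mathcal R(c,h,0)$, for some $h\ne c$. If $w(T)$ reaches zero, the algorithm halts and outputs $c$. The attempt fails if there is no such plan, or if $w(T)>0$ after $2K\lambda+\Gamma$ rounds.

**Finding plans.** For a fixed $h$, maximizing the total value is a linear program in $q$ and the values. Each family is defined by at most two linear inequalities in $W$, with integer coefficients of size $O(B)$. So $q(W)$ can be minimized over a family by dynamic programming over the items. This gives a separation oracle, and the ellipsoid method solves the program in time polynomial in $N$, $|X|$, $m$, $B$ and $\log k$.

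### 3.2. Analysis

Fix an optimal tree. A *leaf* is the assignment along a path of this tree, and its *label* is the expert output there. Say that $f$ is *alive* on $S$ if $\ell_f(S)\le\eta$. Say that $h$ *dominates* $f$ on $S$ if $h$ beats $f$ on every target extending $S$, legal or not.

**LEMMA 5.** *Let $S$ be a leaf with label $h$, and let $f\ne h$ be alive on $S$. Then $h$ dominates $f$ on $S$. In (M), also $|h\setminus f|\le k_0$. In (A), any two experts that are winners of some targets differ at no more than $k_0$ items.*

**Proof:** In (M), extend $S$ at every other item by a response that maximizes $\ell_h-\ell_f$ and is harmless to $f$. By (1), $f(x)$ will do if $f$ rates $x$, and otherwise every response is harmless. This target is legal, so $h$ beats $f$ on it, and hence on every extension of $S$. On this target $h$ has loss at most $\eta$, and each item of $h\setminus f$ outside $S$ contributes at least $1$. So $|h\setminus f|\le\mathrm{opt}+\eta$.

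In (A) every target is legal, which gives domination. For the last claim, take leaves labeled $h$ and $h'$, and let $I$ be the set of their items. Extend the first to a target $g$ that maximizes $\delta=\ell_h-\ell_{h'}$ at each item outside $I$. Extend the second to a target $g'$ that minimizes $\delta$ at those items. If $h$ and $h'$ differ at $j$ items outside $I$, then $0\ge\delta(g)-\delta(g')\ge j-2B|I|$. Since $|I|\le2\,\mathrm{opt}$, we get $\Delta(h,h')\le(4B+2)\mathrm{opt}\le k_0$. □

Next we show that one small set of true responses is a witness against every pivot.

**LEMMA 6.** *Let $k\ge k_0$, and let the target $g$ be legal with winner $f$. If there is a reference $c$, assume that $\Delta(f,c)\le2k$. There is a set $Z\subseteq g$ with $|Z|\le3k$ such that, for all $T\subseteq g$ and $h\ne f$:*

*(a) if there is a reference and $\theta\le\sigma_f(g)$, then $Z-T\in\mathcal R(f,h,\theta)$;*

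*(b) in (M), if $|f\setminus h|>k$, then $Z-T\in\mathcal D(f,h)$.*

**Proof:** Let $Z$ be the leaf reached by $g$. If there is a reference, add the responses of $g$ at the items where $f$ and $c$ differ. Put $W=Z-T$.

(a) Extend $T\cup Z$ to a target $g'$, using $c(x)$ at frozen items and a zero of $\rho_h$ elsewhere. In (M), $f$ and $c$ coincide at the added items, so the added responses are harmless to $f$. Thus $g'$ is legal, and its winner is $f$. Also $\sigma_f(g')=\sigma_f(g)$, so $(\sigma_h(g'),h)>(\theta,f)$. By (1), $c(x)$ maximizes $\rho_h(x,\cdot)$ at each frozen item. Hence $\sigma_h(g')\le\sigma_h(T^+)+r_h(W)$.

(b) By Lemma 5, $h$ is not alive on any leaf labeled $f$. So $\ell_h(T\cup W)>\eta\ge\ell_f(T\cup W)$.

Now extend $T\cup W$ by the responses of $W^f$ at the remaining items. These are harmless to $f$, so we obtain a legal target with winner $f$. We turn it into $W^f$ by changing some ratings to $f(x)$. By (1), such a change cannot increase $\ell_f$ or any difference $\ell_f-\ell_{h'}$. So $W^f$ is legal with winner $f$. It therefore reaches a leaf labeled $f$, and $\ell_h(W^f)>\eta$. □

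We use the following standard inequality twice. Let $\xi_1,\xi_2,\ldots\in[0,1]$ be a random sequence of bounded length. Suppose that the mean of $\xi_i$ given the past is at least $\alpha_i$, a quantity determined by the past. Since $2^{-\xi}\le1-\xi/2$ on $[0,1]$, the product $\prod_i2^{-\xi_i}e^{\alpha_i/2}$ is a supermartingale. Therefore

$$\Pr\Big[\sum_i\xi_i\le a\ \text{ and }\ \sum_i\alpha_i\ge b\Big]\le2^ae^{-b/2}.\tag{2}$$

**LEMMA 7.** *Consider a sequence of rounds of bounded length, in which the values of $\nu$ on the responses received always sum to at most $2\lambda$. At most $2K\lambda$ of the rounds ask an informative item. For any fixed $Z\subseteq g$ with $|Z|\le3k$, the sum of $q(Z-T)$ over the executed plans is less than $\Gamma$ with probability at least $1-e^{-\lambda}$.*

**Proof:** The first claim is immediate. For the second, let $\xi=(K\nu(e)+\mathbf 1_{e\in Z})/(3K)$ if an executed plan yields the response $e$, and $\xi=0$ if it asks nothing. These numbers lie in $[0,1]$, and they sum to at most $(2K\lambda+3k)/(3K)\le\lambda$. The mean of $\xi$ given the past is at least

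$$\sum_{e\in Z-T}\frac{p(e)q(e)}{3\lambda}\cdot\frac{1+K\nu(e)}{3K}=\frac{q(Z-T)}{9mK\lambda}.$$

Apply (2) with $a=\lambda$ and $b=4\lambda$. □

The next lemma supplies the random adversary.

**LEMMA 8.** *Suppose that no item is informative, and that $\nu(x,c(x))\le1/K$ for every frozen $x$. Fix a deterministic strategy that asks at most $5k$ open items. Fix at most $2N$ tables that take values in $\{0,\dots,2B\}$ and vanish on frozen items. Then the strategy has a run, with responses $U$ to a set $I$ of items, such that:*

*(a) $\nu(U)\le1/24$, and $U$ gives the rating $c(x)$ at each frozen $x\in I$;*

*(b) for each of the tables $u$, the function $q_u$ has cost at most $2\lambda$, where $q_u(e)=\min\{1,u(e)/(u(U)+1)\}$ on responses to $I$, and $q_u(e)=0$ elsewhere.*

**Proof:** Answer a frozen $x$ with $c(x)$. At any other $x$, give each $y$ with probability $p(x,y)$, and put the remaining probability on a response with $\nu\le1/K$. Each response has expected progress at most $2/K$. By Markov's inequality, $\nu(U)\le20k/K=1/24$ with probability at least $1/2$.

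Fix a table $u$ and an integer $t$ with $0\le t\le10Bk$. For each response $e$ received, let $\xi=\min\{1,u(e)/(t+1)\}$. At the item $x$, its mean is at least $\alpha=\sum_yp(x,y)\min\{1,u(x,y)/(t+1)\}$. If $u(U)=t$, then $\sum\xi\le1$, and $\sum\alpha$ is the cost of $q_u$. By (2), the probability that $u(U)=t$ and this cost exceeds $2\lambda$ is at most $2e^{-\lambda}$. So (b) fails with probability at most $2N\cdot11Bk\cdot2e^{-\lambda}<1/4$. □

We can now prove the main lemma.

**LEMMA 9.** *If $k\ge k_0$, then in every round of SEARCH with no informative item, there are a pivot and a plan with $\sum_fv_f\ge M/12$.*

**Proof:** More than $7M/8$ members of $A$ remain. In (M) with a reference, let $\bar s$ be a median of their slacks, so that $\bar s\le k$. Otherwise let $\bar s=1$.

At a frozen item $x$, more than $7M/16-M/8>M/4$ remaining members have both $s_f\le\bar s$ and $f(x)=c(x)$. Hence

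$$\nu(x,y)\ge\tfrac14\min\{1,\ell_c(x,y)/\bar s\}.\tag{3}$$

For $y\ne c(x)$, this is at least $1/(4k)>1/K$. As $x$ is not informative, $\nu(x,c(x))\le1/K$.

Consider the following strategy. It follows the optimal tree, taking responses from $T$ where possible, to a leaf with some label $h$. Then, if there is a reference and $\Delta(h,c)\le4k$, it asks the remaining open items at which $h$ and $c$ differ. Apply Lemma 8 to this strategy, with the tables $r_f$ for all $f\in F$, and the tables $\ell_f$ for all $f\in F$ set to zero on frozen items. We obtain $U$, $I$ and a label $h$, which will be the pivot.

Call a remaining member $f$ *good* if $\ell_f(U)\le s_f/3$ and $\rho_f(U)\le n_f/3$. Any other remaining member contributes more than $1/(3M)$ to $\nu(U)$, so there are fewer than $M/8$ of those. Thus more than $3M/4$ members are good. A good $f$ is alive on $T\cup U$, which contains the leaf. By Lemma 5, $h$ dominates every good $f\ne h$ on $T\cup U$.

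*Case 1: there is a reference and $\Delta(h,c)\le4k$.* This case always holds in (A). Indeed, $c_0$ qualifies as a reference, so there is one, and by Lemma 5 we have $\Delta(h,f)\le2k$ for every candidate $f$.

Here $T\cup U$ covers all items at which $h$ and $c$ differ. So $\sigma_h$ equals $\sigma_h(T^+)+r_h(U)$ on every target extending $T\cup U$. For a good $f\ne h$, domination gives

$$(\sigma_h(T^+)+r_h(U),\,h)<(\sigma_f(T\cup U),f)\le(\theta_f,f).$$

Every $W\in\mathcal R(f,h,\theta_f)$ therefore has $r_h(W)\ge r_h(U)+1$. Since $r_h$ vanishes on open items outside $I$, the plan $q_{r_h}$ has $v_f=1$. There are at least two good members, so at least half of them differ from $h$, and $\sum_fv_f\ge3M/8$.

*Case 2: otherwise.* We are in (M). We claim that more than $M/4$ good members $f$ have $s_f\ge\bar s$ and $\Delta(f,h)>2k$. With a reference, every member satisfies the second condition, and more than $7M/16-M/8$ good members satisfy the first. Without one, every remaining member satisfies the first, and at most $M/2$ violate the second.

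Fix such an $f$. Lemma 5 gives $|h\setminus f|\le k$, so $|f\setminus h|>k$, and $v_f$ is measured against $\mathcal D(f,h)$.

Put $t=\ell_h(U)$ and $t_f=\ell_f(U)$. Let $a$ be the sum, over the open items outside $I$, of the nonnegative numbers $\max_y(\ell_h(x,y)-\ell_f(x,y))$. Domination gives

$$\ell_h(T)+t+a\le\ell_f(T)+t_f .\tag{4}$$

Take $W\in\mathcal D(f,h)$, and let $z$ be the loss of $h$ on the responses of $W$ to $I$. The first condition on $W$, together with (4), gives

$$1\le\ell_h(T)-\ell_f(T)+z+a\le z+t_f-t.\tag{5}$$

Next we bound the loss of $h$ on $W^f$. The items of $I$ that $f$ rates contribute at most $t+t_f$, by (1). The other items of $I$ contribute at most $z$. The open items outside $I$ contribute at most $a$, because $W^f$ is harmless to $f$ there. So the second condition on $W$, together with (4), gives

$$\eta+1\le\ell_h(T)+t+t_f+z+a\le\ell_f(T)+2t_f+z.\tag{6}$$

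By (6), $z\ge s_f-2t_f\ge s_f/3\ge t_f$. Then (5) gives $2z\ge t+1$. Hence $z\ge\tau/3$, where $\tau=\max\{t+1,\bar s\}$.

Let $q(e)=\min\{1,\ell_h(e)/\tau\}$ on responses to $I$, and $q(e)=0$ elsewhere. This function does not depend on $f$, and $q(W)\ge\min\{1,z/\tau\}\ge1/3$. So $\sum_fv_f\ge M/12$.

It remains to check that $q$ is a plan. The items that are not frozen contribute at most $2\lambda$ to its cost, by Lemma 8(b) and $\tau\ge t+1$. For a frozen $x\in I$, (1) and (3) give

$$q(x,y)\le\ell_h(x,c(x))/\tau+4\nu(x,y).$$

So $x$ contributes at most $\ell_h(x,c(x))/\tau+4/K$. Since $(x,c(x))\in U$, the frozen items contribute at most $t/\tau+20k/K\le\lambda$ in all. □

**LEMMA 10.** *If $k\ge k_0$ and $c$ is the winner of the legal target $g$, then CHECK outputs $c$ with probability at least $1-e^{-\lambda}$.*

**Proof:** We first show that the required plan exists whenever no item is informative. At a frozen item, every rating other than $c(x)$ has $\nu\ge1/k$, so $\nu(x,c(x))\le1/K$. Apply Lemma 8 to the strategy that follows the optimal tree, with the tables $r_f$. We obtain $U$, $I$ and a leaf $S\subseteq T\cup U$ with label $h$.

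Suppose that $h=c$. By Lemma 5, each $f\ne c$ either is not alive on $S$ or is dominated by $c$ on $S$. In the latter case $d_f(\emptyset)\le2B|S|\le2Bk$, so $d_f$ was not replaced, and $d_f(S)=0$. Thus $w(T\cup U)=0$.

Each factor of a term of $w$ is a truncated linear function. If $U$ reduces a positive factor to zero, the relative decreases caused by the single responses of $U$ sum to at least $1$. The same then holds for the term, and hence for $w$. This gives $\nu(U)\ge1$, a contradiction. So $h\ne c$.

Take $W\in\mathcal R(c,h,0)$. Let $W'$ consist of its responses to items that are neither frozen nor in $I$. Extend $T^+\cup U\cup W'$ to a target by zeros of $\rho_h$. In (M), all its responses outside $T$ are harmless to $c$. So it is legal, and its winner is $h$. Therefore

$$(\sigma_h(T^+)+r_h(U)+r_h(W'),\,h)<(0,c)<(\sigma_h(T^+)+r_h(W),\,h).$$

It follows that $r_h$ sums to at least $r_h(U)+1$ over the responses of $W$ to $I$. Hence $q_{r_h}$ has value $1$.

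In (M), at most $\eta<k$ responses of $g$ are not harmless to $c$. In both settings $w(\emptyset)\le2NBk^2$. So the total progress is at most $H(w(\emptyset))+1\le2\lambda$. By Lemma 6(a) with $f=c$, each executed plan has $q(Z-T)\ge1$. By Lemma 7, with probability at least $1-e^{-\lambda}$ fewer than $\Gamma$ plans are executed, and the limit on rounds is not reached. □

**THEOREM 11.** *In both settings, the algorithm outputs the winner of every legal target, and never errs. Its expected running time is polynomial in $N$, $|X|$, $m$ and $B$. Its expected number of queries is*

$$O\big(m\,k_0\log^4(NBk_0)\big),$$

*where $k_0=\mathrm{opt}+\eta+1$ in (M) and $k_0=6B\,\mathrm{opt}+1$ in (A).*

**Proof:** If $w(T)=0$, every expert other than $c$ has loss above $\eta$ or is beaten by $c$. So the output is correct.

We next bound the length of an epoch, for any $k$. A response $e$ lowers $s_f$ by $\ell_f(e)$, and lowers $n_f$ by $\min\{n_f,\rho_f(e)\}$. So the total progress in an epoch is at most $H(k)+H(4Bk+1)\le2\lambda$. By Lemma 7, at most $2K\lambda$ of its rounds ask an informative item.

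Credit is nondecreasing in $\theta$, so the guesses of $f$ always form an interval starting at $\sigma_f(T)$. Suppose that at some moment there are $n$ of them, starting at $b$. As long as more than $2n/3$ remain, we have $\sigma_f(T)<b+n/3$, and so $\theta_f<b+2n/3$. All credit given to $f$ in this period goes to every guess at or above the largest integer below $b+2n/3$. So by the time the values $v_f$ add up to $\Gamma$, at most $2n/3$ guesses remain.

Consequently, for each $f$, the values $v_f$ add up to $O(\Gamma\lambda)$ over the epoch. Each executed plan has $\sum_fv_f\ge M/12$, so the epoch executes $O(\Gamma\lambda)$ plans.

Each completed epoch drops at least $1/16$ of the candidates. So there are $O(\lambda)$ epochs, and at most $N$. Including the initial queries of each epoch and CHECK, an attempt takes $O(\Gamma\lambda^2)=O(mk\lambda^4)$ rounds and queries.

Now let $k\ge k_0$, and let $f$ be the winner. By Lemma 9, SEARCH never lacks a plan. The slack of $f$ stays positive. In an epoch with $f\in A$, the guess $\sigma_f(g)$ is present at the start and never falls below $\sigma_f(T)$. It receives credit only when $\theta_f\le\sigma_f(g)$, and then $v_f\le q(Z-T)$ by Lemma 6. By Lemma 7, it is deleted with probability at most $e^{-\lambda}$.

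Together with Lemma 10, this shows that the attempt fails with probability at most $(N+1)e^{-\lambda}<1/100$. Summing over the doubling values of $k$ gives the bounds on queries and time. □

For a fixed rating scale, the dependence on $\eta$ can be removed.

**COROLLARY 12.** *In (M), for every $\eta$, the winner can be found without error in expected polynomial time, with an expected number of queries*

$$O\big(mB(\mathrm{opt}+1)\log^4(NB(\mathrm{opt}+1))\big).$$

**Proof:** If $\eta<B\,\mathrm{opt}$, apply Theorem 11. Otherwise every expert is alive on every leaf of the optimal tree. By Lemma 5, the tree then finds the winner of every target, so $\mathrm{opt}(F,\infty)=\mathrm{opt}(F,\eta)$, and the algorithm for (A) meets the bound. Run the two algorithms, alternating their queries, until one halts. □

## 4. Conclusion

We have shown that questions can be chosen efficiently and nearly optimally however many ratings are missing, provided that ties are broken in a fixed order. Several questions remain.

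Our ratios are $O(\log^2N)$ in the idealized case and a fourth power of a logarithm in general, while the known hardness is a single logarithm. What is the right exponent? Are the factors $|Y|$ and $B$ necessary?

Except in Theorem 3, our algorithms use randomness. Is $D=O(R\cdot\mathrm{polylog}\,N)$ for every DNF with $N$ terms?

We handle a promised distance $\eta$ for metric losses with missing ratings, and arbitrary losses only without a promise. Can one algorithm handle arbitrary losses together with a promise?

## References

Aaronson, S.: 2008, 'Quantum certificate complexity'. *Journal of Computer and System Sciences* **74**(3), 313–322.

Aaronson, S., S. Ben-David, R. Kothari, S. Rao, and A. Tal: 2021, 'Degree vs. approximate degree and quantum implications of Huang's sensitivity theorem'. *Proceedings of the 53rd ACM Symposium on Theory of Computing*.

Allen, S. R., L. Hellerstein, D. Kletenik, and T. Ünlüyurt: 2013, 'Evaluation of DNF formulas'. arXiv:1310.3673.

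Ambainis, A.: 2002, 'Quantum lower bounds by quantum arguments'. *Journal of Computer and System Sciences* **64**(4), 750–767.

Angluin, D.: 1988, 'Queries and concept learning'. *Machine Learning* **2**, 319–342.

Arkin, E. M., H. Meijer, J. S. B. Mitchell, D. Rappaport, and S. Skiena: 1998, 'Decision trees for geometric models'. *International Journal of Computational Geometry and Applications* **8**(3), 343–364.

Arunachalam, S., S. Chakraborty, T. Lee, M. Paraashar, and R. de Wolf: 2021, 'Two new results about quantum exact learning'. *Quantum* **5**, 587.

Ben-David, S.: 2015, 'A super-Grover separation between randomized and quantum query complexities'. arXiv:1506.08106.

Carr, R. D., L. K. Fleischer, V. J. Leung, and C. A. Phillips: 2000, 'Strengthening integrality gaps for capacitated network design and covering problems'. *Proceedings of the 11th ACM-SIAM Symposium on Discrete Algorithms*.

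Cicalese, F., E. Laber, and A. M. Saettler: 2013, 'Decision trees for function evaluation: simultaneous optimization of worst and expected cost'. arXiv:1309.2796.

Dasgupta, S., W. S. Lee, and P. M. Long: 2003, 'A theoretical analysis of query selection for collaborative filtering'. *Machine Learning* **51**, 283–298.

Deshpande, A., L. Hellerstein, and D. Kletenik: 2013, 'Approximation algorithms for stochastic Boolean function evaluation and stochastic submodular set cover'. arXiv:1303.0726.

Drucker, A.: 2015, 'New limits to classical and quantum instance compression'. *SIAM Journal on Computing* **44**(5), 1443–1479.

Golovin, D. and A. Krause: 2011, 'Adaptive submodularity: theory and applications in active learning and stochastic optimization'. *Journal of Artificial Intelligence Research* **42**, 427–486.

Guillory, A. and J. Bilmes: 2010, 'Interactive submodular set cover'. *Proceedings of the 27th International Conference on Machine Learning*.

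Guillory, A. and J. Bilmes: 2011, 'Simultaneous learning and covering with adversarial noise'. *Proceedings of the 28th International Conference on Machine Learning*.

Jia, S., F. Navidi, V. Nagarajan, and R. Ravi: 2023, 'Optimal decision tree and adaptive submodular ranking with noisy outcomes'. arXiv:2312.15357.

Ko, K.: 1983, 'On self-reducibility and weak P-selectivity'. *Journal of Computer and System Sciences* **26**(2), 209–221.

Nisan, N.: 1991, 'CREW PRAMs and decision trees'. *SIAM Journal on Computing* **20**(6), 999–1007.

OpenAI: 2026, 'A nearly quartic separation between randomized and quantum query complexity'. Preprint, github.com/openai/math.

Price, E. and Y. Zhou: 2023, 'A competitive algorithm for agnostic active learning'. *Advances in Neural Information Processing Systems* **36**.

Saks, M. and A. Wigderson: 1986, 'Probabilistic Boolean decision trees and the complexity of evaluating game trees'. *Proceedings of the 27th IEEE Symposium on Foundations of Computer Science* pp. 29–38.
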